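\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\dN}{d_{\mathrm N}}
\newcommand{\dDS}{d_{\mathrm{DS}}}
\newcommand{\Ls}{L^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Q}{\mathsf Q}
\newcommand{\Zoom}{\mathsf{Zoom}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\loss}{\operatorname{loss}}
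\newcommand{\ok}{\operatorname{ok}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Quantum Multiclass PAC Learning at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that can run and invert a quantum circuit preparing its data learns
noiseless binary concepts to error $\eps$ with about $1/\sqrt\eps$ queries in
place of $1/\eps$ examples. We determine how this advantage decays with noise,
for any number of labels. For a class of Natarajan dimension $\dN$ and
Daniely--Shalev-Shwartz dimension $\dDS$ whose best hypothesis has risk $\Ls$,
excess risk $\eps$ is attained with
\[
 \tO\!\left(\sqrt{\Ls+\eps}\,
 \Bigl(\frac{\Ls\dN}{\eps^2}+\frac{\dDS}{\eps}\Bigr)\right)
\]
queries, by a learner that does not know $\Ls$. This is the classical sample
complexity multiplied by the square root of the target risk. We prove a matching
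worst-case lower bound, with no logarithmic loss, whenever
$\dN\ge C\log(2+\Ls/\eps)$. The learner finds a region of mass
$\tO(\Ls+\eps)$ outside which a crude classifier is already as good as the best
hypothesis, and then amplifies that region. The lower bound for the first term
comes from a clipped likelihood-ratio operator. For the second, we construct a
class of small Natarajan dimension whose instances carry secret shares of their
labels. The speedup requires improper learning: when $\eps$ is a small fraction
of $\Ls$, and under the same condition on the dimension, proper quantum learners
are no better in the worst case than classical empirical risk minimization.
\end{abstract}

\section{Introduction}

A good classifier rarely errs, and a quantum computer finds rare events
quadratically faster than a classical one. This is the source of the generic
quantum advantage in PAC learning. Given a unitary that prepares the data
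distribution in superposition, together with its inverse, a binary class of VC
dimension $d$ is learnable in the realizable case with
$\widetilde\Theta(d/\sqrt\eps)$ queries \cite{SSG24}. Copies of the prepared
state give no such advantage \cite{AdW18}, and neither does the unitary without
its inverse \cite{IYM26}. Whether the advantage extends to agnostic learning is
recorded as Open Problem~9 in the survey \cite{Cha26}.

The answer should depend on the amount of noise, since the errors of a
hypothesis of risk $10^{-6}$ are still rare. Classically this dependence is
understood, even with many labels. If the best hypothesis has risk $\Ls$, excess
risk $\eps$ costs
\begin{equation}\label{eq:classical}
 \widetilde\Theta\!\left(\frac{\Ls\dN}{\eps^2}+\frac{\dDS}{\eps}\right)
\end{equation}
examples \cite{CEH26,Pab26,LHJG26}, where $\dN$ and $\dDS$ are the Natarajan and
Daniely--Shalev-Shwartz (DS) dimensions. The first term pays for resolving
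near-ties between labels, and the second for discovering the correct labels. For
two labels both dimensions equal the VC dimension. We ask what replaces
\eqref{eq:classical} under quantum access, and whether the two terms are
accelerated by the same amount.

\paragraph{Why amplifying the errors is not enough.}
Suppose we hold a classifier $g$ of risk about $\Ls$. A competitor $h$ gains on
the examples where it corrects $g$ and loses on those where it spoils a correct
prediction. All gains lie in the error set of $g$, which amplitude amplification
samples at cost $1/\sqrt{\Ls}$. The losses of different competitors, however,
may be scattered over the entire domain, so no small set contains them. This
obstacle is real: Theorem~\ref{thm:proper} shows that choosing a good
\emph{member of the class} can be as expensive as it is classically.

\paragraph{The result.}
An improper learner avoids the obstacle. Theorems~\ref{thm:upper}
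and~\ref{thm:lower} show that the worst-case query complexity is
\begin{equation}\label{eq:main}
 \widetilde\Theta\!\left(\sqrt{\Ls+\eps}\,
 \Bigl(\frac{\Ls\dN}{\eps^2}+\frac{\dDS}{\eps}\Bigr)\right).
\end{equation}
The upper bound holds for all classes, and the lower bound holds when
$\dN\ge C\log(2+\Ls/\eps)$. Solved for $\eps$, it says that $T$ queries buy excess
risk of order
\[
 (\Ls)^{3/4}\sqrt{\frac{\dN}{T}}+\frac{\sqrt{\Ls}\,\dDS}{T}
 +\Bigl(\frac{\dDS}{T}\Bigr)^2,
\]
up to logarithms. Table~\ref{tab:rates} gives the comparison.

\begin{table}[t]
\centering\small
\caption{Cost of excess risk $\eps$, with logarithms suppressed. In the last two
rows the lower bounds assume dimension at least $C\log(2+\Ls/\eps)$. The last row
also assumes $\eps\le\Ls/128$.}\label{tab:rates}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Access & Setting & Cost & Source\\
\midrule
Classical examples & multiclass, any $\Ls$ & $\Ls\dN/\eps^2+\dDS/\eps$ & \cite{LHJG26}\\
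Copies, or $U$ alone & binary, worst-case $\Ls$ & $d/\eps^2$ & \cite{AdW18,IYM26}\\
$U$ and $U^\dagger$ & binary, $\Ls=0$ & $d/\sqrt\eps$ & \cite{SSG24}\\
\midrule
$U$ and $U^\dagger$ & multiclass, any $\Ls$ &
 $\sqrt{\Ls+\eps}\,(\Ls\dN/\eps^2+\dDS/\eps)$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
$U$ and $U^\dagger$ & binary, proper & $\Ls d/\eps^2$ & Thm.~\ref{thm:proper}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What is borrowed.}
The learner uses the finite covers of \cite{CEH26}, at the size supplied by
\cite{Pab26}, and finishes by calling the classical learner of \cite{LHJG26}.
Our multiplicative-weights procedure modifies the label-space reduction of
\cite{CEH26}, in which a hypothesis is rewarded only on examples that earlier
draws have not covered. Setting aside a region of mass about $\Ls$ and treating
it separately is the principle of Hanneke's agnostic active learner
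\cite{Han25}, and is related to learning with abstention \cite{BZ21}. The lower
bounds use the pseudo-cubes of \cite{BCD22} and the fiber argument of
\cite{LHJG26}.

\paragraph{What is new.}
Unlike an active learner, we must pay for unlabeled information. We therefore
shrink the region in stages, each on a distribution that downweights the correct
examples of $g$, using an isolation lemma whose cost is linear in $\dDS/\eps$. On
the lower side we need two bounds that survive inverse access. One is linear in
$\dN$ and quadratic in $1/\eps$. The other is linear in $\dDS$ and in $1/\eps$,
on a class whose Natarajan dimension does not grow with $\dDS$. The classical
argument for the DS term is realizable, and here it yields only $\dDS/\sqrt\eps$.

\paragraph{Further related work.}
Quantum examples were introduced in \cite{BJ98}, and multiclass learning from
them was studied in \cite{MT23}. Our lower bounds are hybrid arguments
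\cite{BBBV97} carried out on functions of a random input, as in the
compressed-oracle method \cite{Zha19}. Transferring an algorithm's state from a
product distribution to a planted one is the approach of Belovs \cite{Bel26}, and
limited independence is used for $k$-sum in \cite{BS13}. Labels that name their
hypothesis go back to \cite{DSBS15}. Secret sharing \cite{Sha79} appears in a
different multiclass construction in \cite{JAD25}.

\paragraph{Scope.}
We count queries, at success probability $2/3$, and make no claim about running
time. Domains and label sets are finite, but no bound depends on their sizes.
Except in the realizable case, the lower bounds concern the hardest class with
given dimensions. We do not prove optimality when $\dN<C\log(2+\Ls/\eps)$.

\paragraph{Organization.}
Section~\ref{sec:setting} fixes the model and outlines the learner.
Sections~\ref{sec:upper} and~\ref{sec:lower} present the two bounds,
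Section~\ref{sec:proper} treats proper learners, and Section~\ref{sec:disc}
discusses the results. The appendices contain the remaining proofs.

\section{Setting and proof architecture}\label{sec:setting}

\paragraph{Notation.}
The letters $C,c$ denote universal positive constants whose values may vary.
Logarithms are natural unless a base is shown, and $\tO$ hides powers of
$\log(\dDS/\eps)$.

\subsection{The access model and the two dimensions}

Let $\cH\subseteq\cY^{\cX}$ and let $\cD$ be a distribution on $\cX\times\cY$.
The risk of a classifier is $L(f)=\cD(f(X)\ne Y)$. We fix a minimizer
$h^\star\in\cH$ and put $\Ls=L(h^\star)$.

\begin{definition}[Query complexity]
A \emph{preparation unitary} for $\cD$ acts on a known finite-dimensional space
containing orthonormal vectors $\ket{x,y}$, and satisfies
$U\ket0=\sum_{x,y}\sqrt{\cD(x,y)}\ket{x,y}$. A query applies $U$ or $U^\dagger$,
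possibly controlled. Let $\Q_\cH(\eps,\tau)$ be the least number of queries with
which some algorithm outputs $f:\cX\to\cY$ satisfying $L(f)\le\Ls+\eps$ with
probability at least $2/3$, for every $\cD$ with $\Ls\le\tau$ and every
preparation unitary for $\cD$.
\end{definition}

\begin{definition}[Dimensions \cite{Nat89,DS14}]
The Natarajan dimension $\dN$ is the largest $d$ for which the restriction of
$\cH$ to some $d$ points contains a product of $d$ two-element sets. A
\emph{pseudo-cube} is a nonempty finite $V\subseteq\cY^d$ in which, for every
vector and every coordinate, some other vector differs from it at that coordinate
alone. The DS dimension $\dDS$ is the largest $d$ for which the restriction of
$\cH$ to some $d$ points contains a pseudo-cube.
\end{definition}

We always have $\dN\le\dDS$, and we assume $\dN\ge1$. The \emph{fiber} of $v\in V$
at $i$ consists of the vectors of $V$ that agree with $v$ off $i$. It has at least
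two elements, and their $i$th entries are distinct.

\subsection{Patching a reference classifier}

Fix a reference classifier $g$. For a distribution $P$, a classifier $f$ and a set
$A\subseteq\cX$, put
\begin{gather*}
 \gain_P(f;A)=P\bigl(X\in A,\ f(X)=Y\ne g(X)\bigr),\qquad
 \loss_P(f;A)=P\bigl(X\in A,\ g(X)=Y\ne f(X)\bigr),\\
 \ok_P(A)=P\bigl(X\in A,\ g(X)=Y\bigr).
\end{gather*}
On $A$, the error mass of $g$ minus that of $f$ equals
$\gain_P(f;A)-\loss_P(f;A)$. Suppose $\hat f$ follows a classifier $\hat h$ on a
region $R$ and follows $g$ elsewhere. With $L_R$ denoting risk conditional on
$X\in R$,
\begin{equation}\label{eq:patch}
 L(\hat f)-\Ls=\cD(R)\bigl(L_R(\hat h)-L_R(h^\star)\bigr)
 +\bigl(\gain_\cD(h^\star;R^c)-\loss_\cD(h^\star;R^c)\bigr).
\end{equation}
We seek a small $R$ for which the last bracket is at most $\eps/2$. This
requirement is one-sided. If it holds after the correct examples of $g$ have been
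downweighted, then it holds for $\cD$. So the scattered losses never have to be
estimated accurately.

\subsection{Magnifying a rare event}

Apart from a coarse risk test, the learner uses the oracle only through the
following form of amplitude amplification \cite{BBHT98}.

\begin{lemma}\label{lem:zoom}
Let $c_0=1/25$. For a known set $E\subseteq\cX\times\cY$ and $M\ge1$, there is a
procedure $\Zoom(E,M)$ making $O(\sqrt M)$ queries that returns each $z\in E$ with
probability $a\cD(z)$ and otherwise returns $\bot$. The factor $a$ is the same for
all $z$ and satisfies $c_0\min\{M,1/\cD(E)\}\le a\le M$.
\end{lemma}

\section{The upper bound and its two modules}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every class $\cH$ and every $\eps\in(0,1/2]$ there is a learner, not given
$\Ls$, with the following guarantee. For every $\cD$ and every preparation
unitary, with probability at least $2/3$ it outputs a classifier of risk at most
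$\Ls+\eps$ after
\[
 \tO\!\left(\sqrt{\Ls+\eps}\,
 \Bigl(\frac{\Ls\dN}{\eps^2}+\frac{\dDS}{\eps}\Bigr)\right)
\]
queries. In particular, this expression with $\tau$ in place of $\Ls$ bounds
$\Q_\cH(\eps,\tau)$.
\end{theorem}

\subsection{The module that isolates a region}

The first module is classical. It finds a set outside which a comparator does not
improve on $g$. The mass of correct examples in this set is proportional to the
error rate of $g$.

\begin{lemma}[Isolation]\label{lem:isolate}
Let $\rho,\alpha,\eta\in(0,1/2]$. There is a procedure that is given $g$ and
$(\dDS/\alpha)\cdot\mathrm{poly}(1/\eta,\log(\dDS/\alpha))$ examples from any
distribution $P$ with $P(g(X)\ne Y)\le\rho$, and returns $W\subseteq\cX$. For each
fixed $h\in\cH$, with probability at least $1-\eta$,
\[
 \ok_P(W)\le C\eta^{-3}\log(2/\alpha)\,\rho
 \qquad\text{and}\qquad
 \gain_P(h;W^c)\le\loss_P(h;W^c)+3\alpha .
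\]
\end{lemma}

\paragraph{How the proof works.}
We run multiplicative weights on a finite cover of $\cH$. Outside the current set
$W$, gains are rewarded and losses are lightly penalized. Occasionally we draw a
classifier from the current weights and add to $W$ all points where it disagrees
with $g$. Each error of $g$ can be absorbed only once, which bounds the total
reward. Because $g$ itself keeps weight one, this also bounds the total penalty,
and hence the mass of $W$. The details are in Appendix~\ref{app:isolate}.

\subsection{The module that refines a classifier}

Let $\Lambda=\lceil C_1\log^2(1/\eps)\rceil$ for a large constant $C_1$, and put
$\rho=\Lambda^{-5}$ and $I=\lceil\log_2(1/\eps)\rceil$. We represent $\bot$ as an
example at an extra domain point, on which $g$ and all hypotheses are correct.
This changes neither dimension.

\medskip\noindent
\textbf{Procedure $\Refine(g,p,\eps')$}, for $p\in[\eps,1]$ and
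$\eps'\in[\eps/4,p]$.
\begin{enumerate}
\item Set $M=c_0\rho/p$, $\alpha=\eps'M/(6I)$ and $R=\cX$.
\item If $M\ge1$, repeat the following $I$ times.
 \begin{enumerate}
 \item Let $E^-$ and $E^+$ be the sets of examples with $x\in R$ on which $g$ is
 wrong and right, respectively. Define $P$ by running $\Zoom(E^-,1/p)$ with
 probability $\rho$, running $\Zoom(E^+,M)$ with probability $1/2$, and returning
 $\bot$ otherwise.
 \item Apply Lemma~\ref{lem:isolate} to $P$ with $\eta=1/\Lambda$, and replace $R$
 by $R\cap W$.
 \end{enumerate}
\item Call $\Zoom(R\times\cY,1/p)$ a total of
 $n=\tO(p^2\dN/\eps'^2+p\dDS/\eps')$ times. Run the classical learner of
 Lemma~\ref{lem:classical} on the outputs other than $\bot$, obtaining $\hat h$.
\item Return the classifier equal to $\hat h$ on $R$ and to $g$ elsewhere.
\end{enumerate}

\begin{proposition}\label{prop:refine}
$\Refine(g,p,\eps')$ makes $\tO\bigl(\sqrt p\,(p\dN/\eps'^2+\dDS/\eps')\bigr)$
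queries. If $L(g)\le p$, its output has risk at most $\Ls+\eps'$ with probability
at least $1-(I+2)/\Lambda$.
\end{proposition}

\subsection{Assembling the learner}

The refinement procedure also supplies its own starting classifier.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start with any $g$ and $p=1$. While $p>2\eps$, compute $g'=\Refine(g,p,p/8)$ and
apply the test of Lemma~\ref{lem:test} to $g'$, with failure probability
$1/\Lambda$. If it accepts, replace $(g,p)$ by $(g',p/2)$. If it rejects, leave the
loop. Finally return $\Refine(g,p,\eps)$.

There are at most $I$ iterations, and $p\ge\eps$ throughout. As long as no call
fails, $L(g)\le p$. So the probability that some call fails is
$O(I^2/\Lambda)\le1/3$. Assume none does. Then the output has risk at most
$\Ls+\eps$. A rejection implies $3p/8<L(g')\le\Ls+p/8$, so the last value of $p$
is at most $\max\{4\Ls,2\eps\}$. Each iteration costs
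$\tO(\dDS/\sqrt p)\le\tO(\dDS/\sqrt\eps)$. Proposition~\ref{prop:refine} and
$\dN\le\dDS$ give the stated bound for the final call. To bound
$\Q_\cH(\eps,\tau)$, halt the learner when it exceeds the budget for $\Ls=\tau$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/50$, $\tau\in[0,1]$ and $\dDS\ge\dN\ge C\log(2+\tau/\eps)$. There
is a class $\cH$ of Natarajan dimension at most $\dN$ and DS dimension at most
$\dDS$ such that
\[
 \Q_\cH(\eps,\tau)\ \ge\ c\,\sqrt{\tau+\eps}\,
 \Bigl(\frac{\tau\dN}{\eps^2}+\frac{\dDS}{\eps}\Bigr).
\]
Moreover, \emph{every} class of DS dimension $\dDS\ge C$ satisfies
$\Q_\cH(\eps,0)\ge c\,\dDS/\sqrt\eps$.
\end{theorem}

\paragraph{Tables and dilution.}
A hard distribution is specified by a table $w\in\Sigma^m$, where $\Sigma$ is a
finite alphabet. Symbol $a$ in row $i$ stands for an example $z(i,a)$. These
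examples are distinct, and differ from a fixed \emph{anchor} example $z_0$. Let
$P_w$ be uniform on $z(1,w_1),\dots,z(m,w_m)$. A \emph{row query} is a unitary
$\sum_i\ket i\bra i\otimes V(w_i)$, where $(V(a))_{a\in\Sigma}$ is a fixed family
of unitaries. A \emph{row algorithm} alternates row queries with fixed unitaries
and measures at the end.

The dependence on the noise level comes from the next lemma. It is a form of the
equivalence between fractional and ordinary queries \cite{CGM09,LMR11}.

\begin{lemma}[Dilution]\label{lem:dilute}
For $\nu\in(0,1]$ there are preparation unitaries $U_w$ for
$(1-\nu)\delta_{z_0}+\nu P_w$ with the following property. The output of any
algorithm making $T$ queries to $U_w$ can be reproduced, within total variation
distance $1/50$ for every $w$, by a row algorithm with
$\lceil10^4\,T\sqrt\nu\rceil$ queries.
\end{lemma}

\paragraph{The two hard problems.}
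Say that a row algorithm \emph{$\gamma$-learns} $\cH$ if, for every $w$, with
probability at least $0.6$ its output has excess risk at most $\gamma$ under $P_w$.

\begin{proposition}[Near-ties]\label{prop:ties}
Let $\gamma\le1/128$ and $d\ge C\log(1/\gamma)$. There is a binary class of VC
dimension $d$ that requires $c\,d/\gamma^2$ row queries to $\gamma$-learn.
\end{proposition}

\begin{proposition}[Hidden labels]\label{prop:shares}
Let $\gamma\le1/128$ and $D\ge C\log(1/\gamma)$. There is a class of DS dimension
at most $D$ and Natarajan dimension at most $\lceil\log_2(8/\gamma)\rceil$ that
requires $c\,D/\gamma$ row queries to $\gamma$-learn.
\end{proposition}

In Proposition~\ref{prop:shares}, the labels of the table form a random element of
a pseudo-cube of enormous dimension, so they cannot be predicted from one another.
A hidden $4\gamma$ fraction of the instances hold secret shares of the whole label
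vector. About $D$ shares determine a hypothesis, which keeps the DS dimension
small. Fewer shares look like the noise around them, so there is no recognizable
event to amplify.

Proposition~\ref{prop:ties} uses noisy parities. It rests on a general bound,
which we use again in Section~\ref{sec:proper}.

\begin{theorem}[Finding a planted event]\label{thm:planted}
Let $\mu$ have full support on $\Sigma$, and let $S_1,\dots,S_N$ be pairwise
independent events of probability $\beta\le1/2$. Let $0<|\Delta|\le\beta/8$ and
$\theta=|\Delta|/\sqrt{\beta(1-\beta)}$. Let $\mu_j$ give $S_j$ probability
$\beta+\Delta$, with the same conditional laws as $\mu$ on $S_j$ and on its
complement. Draw $j$ uniformly and then $w\sim\mu_j^m$. If a row algorithm makes
$n$ queries and outputs at most four indices, then $j$ is among them with
probability at most
\[
 C\,N^{-3/4}(1+\theta n)^4\exp(C\theta^2n).
\]
In particular, the probability is below $1/2$ if $N\ge\theta^{-C}$ and
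$n\le c\,\theta^{-2}\log N$.
\end{theorem}

\paragraph{Combining the constructions.}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The realizable bound is proved in Appendix~\ref{app:tools}. If $\tau<128\eps$, the
claimed expression is $O(\dDS/\sqrt\eps)$, and we apply the realizable bound to a
pseudo-cube of dimension $\dDS$ from Lemma~\ref{lem:pseudo}.

Otherwise put $\gamma=\eps/\tau$. Take the class of Proposition~\ref{prop:ties}
with $d=\dN$, or that of Proposition~\ref{prop:shares} with $D=\dDS$. Add an anchor
on which all hypotheses are correct, and dilute with $\nu=\tau$. Every resulting
distribution has $\Ls\le\tau$, and excess risk $\eps$ under it implies excess risk
at most $\gamma$ under $P_w$. By Lemma~\ref{lem:dilute}, a $T$-query learner gives
a row algorithm that $\gamma$-learns with $\lceil10^4T\sqrt\tau\rceil$ queries.
The two classes therefore force
\[
 T\ge c\,\tau^{3/2}\dN/\eps^2\qquad\text{and}\qquad T\ge c\,\sqrt\tau\,\dDS/\eps,
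\]
respectively. Choose the class with the larger bound.
\end{proof}

\section{Extension: no speedup for proper learners}\label{sec:proper}

A learner is \emph{proper} if it always outputs a member of $\cH$. For a binary
class of VC dimension $d$, with $\Ls\le\tau$ and $\eps\le\tau$, classical empirical
risk minimization needs $O(\tau d\log(2/\tau)/\eps^2)$ examples; see \cite{HLZ24}.
In the worst case, quantum access does not improve on this, even by a logarithm.

\begin{theorem}\label{thm:proper}
Let $\tau\in(0,1]$, $0<\eps\le\tau/128$ and $d\ge C\log(\tau/\eps)$. There is a
binary class of VC dimension at most $d$ on which every proper learner that attains
excess risk $\eps$ with probability $2/3$, whenever $\Ls\le\tau$, needs at least
$c\,\tau d\log(2/\tau)/\eps^2$ queries.
\end{theorem}

By Theorem~\ref{thm:upper}, improper learners need only
$\tO(\tau^{3/2}d/\eps^2)$ queries on the same class. The price of properness is
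thus polynomial in $1/\tau$ under quantum access, whereas classically it is at most
logarithmic. The proof is in Appendix~\ref{app:proper}.

\section{Discussion}\label{sec:disc}

\paragraph{Where the advantage comes from.}
The learner uses quantum access to reach a region of mass about $\Ls+\eps$, and it
is classical inside that region. Propositions~\ref{prop:ties}
and~\ref{prop:shares} show that in the worst case nothing further can be gained
there.

\paragraph{Noise affects the DS term.}
In \eqref{eq:classical} the DS term is the same with and without noise. In
\eqref{eq:main} it grows from $\dDS/\sqrt\eps$ to $\dDS/\eps$. Without noise, every
mistake of the current classifier is informative. With noise, the informative
mistakes can hide among the unavoidable ones.

\paragraph{Limitations and open questions.}
We have not optimized the logarithms in Theorem~\ref{thm:upper}. Three questions
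are not answered here.
\begin{enumerate}
\item Can those logarithms be removed, and what is the sharp dependence on the
confidence?
\item What is the joint dependence on $\Ls$ and $\dDS$ when $\dN$ is a small
constant?
\item Which structural conditions on $\cH$ allow a proper learner to retain the
factor $\sqrt{\Ls+\eps}$?
\end{enumerate}

\appendix

\section{Proofs for the upper bound}

\subsection{Imported results}

\begin{lemma}[Finite cover; {\cite{CEH26,Pab26}, in the form of \cite[Appendix~A.1]{LHJG26}}]\label{lem:cover}
From $n$ examples drawn from $P$ one can construct a family $\cF$ of classifiers
with $\log|\cF|\le C\dDS\log^2(en)$. For each fixed $h\in\cH$, with probability at
least $1-\delta$ some $f\in\cF$ satisfies
\[
 P\bigl(h(X)=Y\ne f(X)\bigr)\le C\,\frac{\dDS\log^2(en)+\log(1/\delta)}{n}.
\]
\end{lemma}

\begin{lemma}[Classical learner; a consequence of {\cite[Theorem~3.1]{LHJG26}}]\label{lem:classical}
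There is a learner, depending only on $\cH$ and its $n\ge3$ examples, whose excess
risk is, with probability at least $1-\delta$, at most
\[
 C\sqrt{\frac{\dN\log^3(en)+\log(1/\delta)}{n}}
 +C\,\frac{\dDS\log^3(en)+\log(1/\delta)}{n}.
\]
\end{lemma}

\begin{lemma}[Risk test]\label{lem:test}
There is a test making $O(p^{-1/2}\log(2/\delta))$ queries that, with probability
at least $1-\delta$, accepts a given classifier if its risk is at most $3p/8$ and
rejects it if its risk exceeds $p/2$.
\end{lemma}

\begin{proof}
With $O(K)$ queries, amplitude estimation approximates a probability $a$ within
$2\pi\sqrt a/K+\pi^2/K^2$, with probability at least $8/\pi^2$
\cite[Theorem~12]{BHMT02}. Take $K=\lceil C/\sqrt p\rceil$ and compare the median of
repeated runs with $7p/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zoom}]
Let $K$ be the largest integer with $2K-1\le\sqrt M$, so that $K\ge\sqrt M/3$.
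Prepare the state, apply $k$ Grover iterations for $E$ with $k$ uniform in
$\{0,\dots,K-1\}$, and measure. Write $\cD(E)=\sin^2\vartheta$ with
$\vartheta\in[0,\pi/2]$. An outcome in $E$ has law $\cD(\cdot\mid E)$. By
\cite[Lemma~2]{BBHT98} it occurs with probability
\[
 s=\E_k\sin^2((2k+1)\vartheta)=\frac12-\frac{\sin4K\vartheta}{4K\sin2\vartheta}.
\]
The first expression gives $s\le(2K-1)^2\cD(E)\le M\cD(E)$. If
$K\sin2\vartheta\ge1$, the second gives $s\ge1/4$. Otherwise either
$K\vartheta<\pi/4$ or $K(\pi/2-\vartheta)<\pi/4$. In the former case all angles
$(2k+1)\vartheta$ are below $\pi/2$, so $s\ge(4/\pi^2)K^2\cD(E)\ge c_0M\cD(E)$. In
the latter, at least half of the terms are at least $1/2$, so $s\ge1/4$.
\end{proof}

\subsection{Proof of the isolation lemma}\label{app:isolate}

We omit the subscript $P$ in this subsection.

\begin{lemma}[One phase]\label{lem:phase}
Let $\cF\ni g$ be finite, $\ell\ge\max\{1,\log|\cF|\}$, $\kappa\in(0,1/2]$, and
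$P(g(X)\ne Y)\le\rho\le1$. Given $W\subseteq\cX$ and $n$ examples, one can produce
a random $W'\supseteq W$ such that, for every $f\in\cF$,
\[
 \E\ok(W'\setminus W)\le\frac{2\rho}{\kappa},\qquad
 \E\gain(f;\cX\setminus W')\le3\kappa\loss(f;\cX\setminus W)+\frac{3\ell}{n}.
\]
\end{lemma}

\begin{proof}
Start with $W_1=W$ and weight one on every $f\in\cF$. In round $t$, let $q_t$ be
the normalized weights, and draw an example $(x,y)$. If $x\notin W_t$, double the
weight of each $f$ with $f(x)=y\ne g(x)$, and multiply by $1-\kappa$ the weight of
each $f$ with $g(x)=y\ne f(x)$. Independently, with probability $\rho/\ell$, draw
$f_t\sim q_t$ and set $W_{t+1}=W_t\cup\{x:f_t(x)\ne g(x)\}$. Otherwise set
$W_{t+1}=W_t$. Return $W'=W_{n+1}$.

Define
\[
 G=\sum_{t=1}^n\E\,\E_{f\sim q_t}\gain(f;W_t^c),\qquad
 B=\sum_{t=1}^n\E\,\E_{f\sim q_t}\loss(f;W_t^c).
\]
Adding the set $\{f_t\ne g\}$ absorbs error mass of $g$ at least
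$\gain(f_t;W_t^c)$. It absorbs correct mass exactly $\loss(f_t;W_t^c)$. The total
error mass is at most $\rho$, so
\begin{equation}\label{eq:telescope}
 \frac\rho\ell\,G\le\rho,\qquad \E\ok(W'\setminus W)=\frac\rho\ell\,B .
\end{equation}
Let $Z$ be the final total weight. Applying $\log(1+u)\le u$ in every round gives
\[
 \E\log Z\le\ell+G-\kappa B\le2\ell-\kappa B .
\]
The weight of $g$ never changes, so $Z\ge1$ and $B\le2\ell/\kappa$. With
\eqref{eq:telescope} this proves the first claim.

The final weight of any $f$ is at most $Z$, and $\log(1-\kappa)\ge-2\kappa$. Hence
\[
 \sum_{t=1}^n\E\bigl[(\log2)\gain(f;W_t^c)-2\kappa\loss(f;W_t^c)\bigr]\le2\ell .
\]
Since $W\subseteq W_t\subseteq W'$ and $2/\log2<3$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Use Lemma~\ref{lem:cover} to build a family $\cF$ that, with probability at least
$1-\eta/4$, contains some $f$ with $P(h(X)=Y\ne f(X))\le\alpha$. Condition on such
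a family, fix $f$, and add $g$ to $\cF$. On every set $A$, the error mass of $f$
exceeds that of $h$ by at most $\alpha$. Thus
\begin{equation}\label{eq:proxy}
 \gain(h;A)-\loss(h;A)\le\gain(f;A)-\loss(f;A)+\alpha .
\end{equation}

Put $\ell=\max\{1,\log|\cF|\}$, $\kappa=\eta/24$, $n=\lceil\ell/(\kappa\alpha)\rceil$
and $J=\lceil4\log_2(2/\alpha)/\eta\rceil$. Apply Lemma~\ref{lem:phase} $J$ times
with fresh examples, obtaining $\emptyset=W^0\subseteq\dots\subseteq W^J$. Return
$W^j$ for a uniformly random $j\in\{1,\dots,J\}$. The number of examples is as
stated.

Let $a_j=\gain(f;\cX\setminus W^j)$ and $b_j=\loss(f;\cX\setminus W^j)$. Each of the
following events has probability at most $\eta/4$.
\begin{enumerate}
\item $a_j>b_{j-1}/2+\alpha$. Given $j$ and $W^{j-1}$, the mean of $a_j$ is at most
$6\kappa(b_{j-1}/2+\alpha)$, so Markov's inequality applies.
\item $b_{j-1}>\alpha$ and $b_j<b_{j-1}/2$. The sequence $(b_j)$ is nonincreasing
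and at most one, so this holds for at most $\log_2(2/\alpha)$ indices.
\item $\ok(W^J)>8J\rho/(\kappa\eta)$. This again follows from Markov's inequality.
\end{enumerate}
If none occurs, then $a_j\le b_j+2\alpha$ and
$\ok(W^j)\le C\eta^{-3}\log(2/\alpha)\rho$. Inequality \eqref{eq:proxy} completes
the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:refine}}

\emph{Shrinking the region.} We have $c_0\rho\eps/(24I)\le\alpha\le1/2$, so
$\log(2/\alpha)\le\Lambda$ when $C_1$ is large. The bound on $\ok_P(W)$ in
Lemma~\ref{lem:isolate} is then at most $C\Lambda^4\rho\le c_0/4$.

Consider one iteration of step~2. By construction $P(g(X)\ne Y)\le\rho$. By
Lemma~\ref{lem:zoom} and $\cD(E^-)\le p$, the distribution $P$ equals $a\cD$ on
$E^-$ and $b\cD$ on $E^+$, where
\[
 a\ge M,\qquad \frac{c_0}{2}\min\Bigl\{M,\frac1{\ok_\cD(R)}\Bigr\}\le b\le M .
\]
Suppose the conclusion of Lemma~\ref{lem:isolate} holds for $h^\star$, and put
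$R'=R\cap W$. Its first part gives $b\ok_\cD(R')\le c_0/4$, that is,
\begin{equation}\label{eq:halve}
 \ok_\cD(R')\le\tfrac12\max\{1/M,\ok_\cD(R)\}.
\end{equation}
Its second part reads
$a\gain_\cD(h^\star;R\setminus R')\le b\loss_\cD(h^\star;R\setminus R')+3\alpha$.
Since $b\le M\le a$,
\begin{equation}\label{eq:peel}
 \gain_\cD(h^\star;R\setminus R')-\loss_\cD(h^\star;R\setminus R')
 \le\frac{3\alpha}{M}=\frac{\eps'}{2I}.
\end{equation}
With probability at least $1-I/\Lambda$, both inequalities hold in all iterations.
Summing \eqref{eq:peel} bounds the last bracket of \eqref{eq:patch} by $\eps'/2$.
Because $2^{-I}\le\eps\le p\le1/M$, iterating \eqref{eq:halve} gives
$\ok_\cD(R)\le1/M$ for the final region. Therefore
\[
 \cD(R)\le p+1/M\le\bar p:=2/M=\tO(p).
\]
If $M<1$, then $R=\cX$ and both conclusions are trivial.

\emph{Learning inside the region.} Let $r=\cD(R)$. If $r\le\eps'/2$, the first term
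of \eqref{eq:patch} is at most $\eps'/2$. Otherwise, note that each call in step~3
succeeds with probability at least $c_0r/\bar p$. For
$n\ge C\bar p\log(\Lambda)/\eps'$, a Chernoff bound gives at least
$c_0nr/(2\bar p)$ successes, except with probability $1/\Lambda$. Given their
number, the successes are independent draws from $\cD(\cdot\mid X\in R)$. By
Lemma~\ref{lem:classical} with $\delta=1/\Lambda$, the first term of
\eqref{eq:patch} is at most
\[
 \tO\Bigl(\sqrt{r\bar p\,\dN/n}+\bar p\,\dDS/n\Bigr).
\]
Since $r\le\bar p$, this is at most $\eps'/2$ for a suitable
$n=\tO(p^2\dN/\eps'^2+p\dDS/\eps')$.

\emph{Cost.} Step~2 draws $\tO(\dDS/\alpha)=\tO(p\dDS/\eps')$ examples, and step~3
makes $n$ calls. Each costs $O(1/\sqrt p)$ queries, since $M\le1/p$. \qed

\section{Proofs for the lower bound}

We use throughout that measuring two unit vectors gives outcome laws whose total
variation distance is at most the distance between the vectors.

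\subsection{Dilution, stability and the realizable bound}\label{app:tools}

\begin{lemma}[{\cite{BCD22}; see \cite[Lemma~4.2]{LHJG26}}]\label{lem:pseudo}
For every $m$ there is a finite pseudo-cube on $m$ coordinates whose Natarajan
dimension is at most one.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dilute}]
Work in the span of the vectors $\ket{i,a}$ with $a\in\Sigma\cup\{\varnothing\}$.
Identify $\ket{i,a}$ with $\ket{z(i,a)}$ for $a\in\Sigma$, and identify
$m^{-1/2}\sum_i\ket{i,\varnothing}$ with $\ket{z_0}=\ket0$. Let $R=R_w$ be the row
query that exchanges $\ket{i,\varnothing}$ with $\ket{i,w_i}$ for each $i$. It is a
Hermitian unitary. Let $U_w$ be $\sqrt{1-\nu}\,\mathrm{Id}+\mathrm i\sqrt\nu\,R$,
followed by multiplication by $-\mathrm i$ on all $\ket{i,a}$ with $a\in\Sigma$.
This prepares the required distribution.

Purify the algorithm and absorb the fixed phases into it. Its queries are then
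controlled versions $O_t$ of $\sqrt{1-\nu}\,\mathrm{Id}\pm\mathrm i\sqrt\nu R$. Let
$\varphi_t$ be the state before query $O_t$, let $\varphi$ be the final state, and
use primes for a second table. Telescoping gives
\[
 1-\langle\varphi,\varphi'\rangle
 =\sum_t\langle O_t\varphi_t,(O_t-O_t')\varphi_t'\rangle
 =\langle a,(R-R')b'\rangle .
\]
Here $a$ and $b$ are the direct sums over $t$ of the controlled parts of
$\mp\mathrm i\nu^{1/4}O_t\varphi_t$ and of $\nu^{1/4}\varphi_t$, and $R$ acts on each
summand. Both vectors have squared norm at most $T\sqrt\nu$.

The rest is the catalytic construction for state conversion
\cite[Theorem~3.2]{BJY23}. Put $v=\frac12(Ra+b)\oplus\frac12(a-Rb)$. Then
$\|v\|^2=\frac12(\|a\|^2+\|b\|^2)\le T\sqrt\nu$. Expanding, and using the identity
above for both orders of the two tables,
\[
 \langle v,v'\rangle-\langle Rv,R'v'\rangle
 =\tfrac12\bigl(\langle a,(R-R')b'\rangle+\langle b,(R'-R)a'\rangle\bigr)
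 =1-\langle\varphi,\varphi'\rangle .
\]
For a fixed unit vector $\xi$, the families $\xi\oplus Rv$ and $\varphi\oplus v$,
indexed by $w$, therefore have equal Gram matrices. So one unitary $S$ maps the
first to the second for all $w$.

Start from $n^{-1/2}(\xi\oplus\dots\oplus\xi\oplus v)$, with $n$ copies of $\xi$. In
round $t$, apply $R$ to the last summand, and then apply $S$ to the $t$th and last
summands. After $n$ row queries the vector is
$n^{-1/2}(\varphi\oplus\dots\oplus\varphi\oplus v)$. If we start with $0$ in place of
$v$, we end within $2\|v\|/\sqrt n$ of
$n^{-1/2}(\varphi\oplus\dots\oplus\varphi\oplus0)$. This distance is at most $1/50$
when $n\ge10^4T\sqrt\nu$.
\end{proof}

The next lemma is the usual adversary computation \cite{Amb02}.

\begin{lemma}[Stability]\label{lem:stable}
Let $w$ be a random table. For each $i$, let $w^{(i)}$ have the same law as $w$ and
agree with $w$ outside row $i$. For an $n$-query row algorithm, let $\delta_i$ be
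the expected total variation distance between its output laws on the inputs $w$ and
$w^{(i)}$. Then $\frac1m\sum_i\delta_i\le2\sqrt{n/m}$.
\end{lemma}

\begin{proof}
Let $\varphi,\varphi'$ be the two states before a query, and let
$\varphi_i,\varphi_i'$ be their components addressing row $i$. The query changes
$\langle\varphi,\varphi'\rangle$ by at most
$2\|\varphi_i\|\|\varphi_i'\|\le\|\varphi_i\|^2+\|\varphi_i'\|^2$. Since $w^{(i)}$
has the law of $w$, the expectation of this bound, averaged over $i$, is $2/m$. The
final states are therefore at average squared distance at most $4n/m$. Apply
Jensen's inequality.
\end{proof}

\begin{proof}[Proof of the realizable bound in Theorem~\ref{thm:lower}]
Take a pseudo-cube on $\dDS$ points, and keep the vectors with one fixed value in the
last coordinate. That point and value form the anchor. The other $m=\dDS-1$
coordinates still carry a pseudo-cube $V$. Let the table be a uniform $w\in V$, with
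row $i$ standing for the $i$th point labeled $w_i$. Dilute with $\nu=50\eps$. The
resulting distributions are realizable.

A $T$-query learner gives a row algorithm with $n=\lceil10^4T\sqrt\nu\rceil$ queries
whose expected accuracy under $P_w$ is at least $(2/3-1/50)(49/50)>0.63$. Let
$w^{(i)}$ be uniform in the fiber of $w$ at $i$. Given that fiber, the output on
$w^{(i)}$ is independent of $w_i$, so it predicts $w_i$ with probability at most
$1/2$. Lemma~\ref{lem:stable} gives $0.63\le1/2+2\sqrt{n/m}$. Hence $n\ge m/250$,
which proves the bound for $\dDS\ge C$.
\end{proof}

\subsection{Proof of the planted-event theorem}

Let $e_j=\operatorname{sign}(\Delta)(\ind_{S_j}-\beta)/\sqrt{\beta(1-\beta)}$. The
functions $1,e_1,\dots,e_N$ are orthonormal in $L^2(\mu)$. The density of $\mu_j$ is
$\omega=1+\theta e_j$. It equals $\omega_1=1+\Delta/\beta$ on $S_j$ and
$\omega_0=1-\Delta/(1-\beta)$ elsewhere. Both values lie in $[7/8,9/8]$, and
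$2|\Delta|\le\theta\le1/8$.

Regard the state $\varphi_t$ after $t$ queries as a vector-valued function of $w$.
Write $\|\cdot\|$ for its $L^2(\mu^m)$ norm and $\|\cdot\|_j$ for its $L^2(\mu_j^m)$
norm. A query $O$ preserves both norms. The function $\varphi_t$ does not depend on
$j$. We will construct a bounded map from the first space to the second that nearly
commutes with the queries.

\paragraph{Step 1: one row.}
Fix $j$. Let $\Pi$ be the orthogonal projection onto $e_j$ in $L^2(\mu)$. Define
$K:L^2(\mu)\to L^2(\mu_j)$ by $Ku=u-\theta\langle e_j,u\rangle1$, and put
$\Omega=K^\dagger K$. Since $\E_{\mu_j}Ku=\E_\mu u$,
\[
 \langle u,\Omega u'\rangle
 =\overline{\E_\mu u}\;\E_\mu u'+\operatorname{Cov}_{\mu_j}(u,u').
\]
Thus $\Omega1=1$. A function orthogonal to $1$ and $e_j$ has mean zero on $S_j$ and
on its complement, so $\Omega$ acts on it as multiplication by $\omega$. The
remaining vector $e_j$ is then an eigenvector, with eigenvalue
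$\operatorname{Var}_{\mu_j}(e_j)=\omega_0\omega_1$. This lies between $\omega_0$ and
$\omega_1$, so the spectrum of $\Omega$ is contained in $[7/8,9/8]$.

Let $f$ be a real function on this interval with Lipschitz constant $\ell_f$. Put
$E_f=f(\Omega)-f(\omega)$, where $f(\omega)$ is a multiplication operator. Then $E_f$
vanishes on $\{1,e_j\}^\perp$. On the span of $1$ and $e_j$, its entries satisfy
\begin{align*}
 |\langle1,E_f1\rangle|&=|f(1)-\E_\mu f(\omega)|\le\theta\ell_f,\\
 |\langle1,E_fe_j\rangle|&=\sqrt{\beta(1-\beta)}\,|f(\omega_1)-f(\omega_0)|\le\theta\ell_f,\\
 |\langle e_j,E_fe_j\rangle|&=|f(\omega_0\omega_1)-(1-\beta)f(\omega_1)-\beta f(\omega_0)|
 \le|\Delta|(\omega_0+\omega_1)\ell_f\le2\theta\ell_f .
\end{align*}
For $f\in C^2$, Taylor's theorem improves the first bound to
$\frac12\theta^2\|f''\|_\infty$, because $\E_\mu\omega=1$. Consequently
\begin{equation}\label{eq:onerow}
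 \|E_f\|\le3\theta\ell_f,\qquad
 |\langle v,E_fv\rangle|\le\tfrac12\theta^2\|f''\|_\infty\|v\|^2
 +4\theta\ell_f\|v\|\|\Pi v\|,
\end{equation}
the second inequality holding for $f\in C^2$. Multiplication operators commute with
queries, so $[O,f(\Omega)]=[O,E_f]$.

\paragraph{Step 2: sectors.}
Let $Z_j=\Omega^{\otimes m}$. Decompose a unit vector $\varphi$ orthogonally as
$\sum_{i,\lambda}v_{i,\lambda}$. Here $i$ is the addressed row, and $\lambda$ is the
eigenvalue of the tensor product of $\Omega$ over the other rows. A query preserves
each sector, and on the sector $(i,\lambda)$ the operator $Z_j$ acts as
$\lambda\Omega$ on row $i$. With $\Pi$ acting on row $i$, define
$q_j(\varphi)^2=\sum_{i,\lambda}\|\Pi v_{i,\lambda}\|^2$. If $\varphi$ does not
depend on $j$, orthogonality of the $e_j$ gives
\begin{equation}\label{eq:bessel}
 \E_j\,q_j(\varphi)^2\le1/N .
\end{equation}

\paragraph{Step 3: $Z_j$ is rarely large.}
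Put $A=N^{1/4}$, $F(y)=y^4/(y^4+A^4)$ and
$\Phi_t=\E_j\langle\varphi_t,F(Z_j)\varphi_t\rangle$. Then $\Phi_0=F(1)\le1/N$, and
fixed unitaries leave this quantity unchanged.

On a sector, take $f(u)=F(\lambda u)$, and let $f_{\min}\le1$ be its minimum over
$[7/8,9/8]$. The identity $uf'(u)=4f(u)(1-f(u))$ shows that $f$, $|f'|$ and $|f''|$
are all at most $Cf_{\min}$ on that interval. By \eqref{eq:onerow}, a query changes
$\langle v,f(\Omega)v\rangle$ by
\[
 \langle Ov,E_fOv\rangle-\langle v,E_fv\rangle
 \le C\theta^2f_{\min}\|v\|^2
 +C\theta f_{\min}\|v\|\bigl(\|\Pi v\|+\|\Pi Ov\|\bigr).
\]
Note that $f_{\min}\|v\|^2\le\langle v,f(\Omega)v\rangle$. Sum over sectors, average
over $j$, and apply Cauchy--Schwarz and \eqref{eq:bessel} to $\varphi_t$ and
$O\varphi_t$. This gives
$\Phi_{t+1}\le(1+C\theta^2)\Phi_t+C\theta\sqrt{\Phi_t/N}$, and hence
$\sqrt{\Phi_{t+1}}\le(1+C\theta^2)\sqrt{\Phi_t}+C\theta/\sqrt N$. Since $F\ge1/2$ on
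$[A,\infty)$, for all $t\le n$ we obtain
\begin{equation}\label{eq:tail}
 \Bigl(\E_j\bigl\|\ind\{Z_j\ge A\}\varphi_t\bigr\|^2\Bigr)^{1/2}
 \le\frac{C(1+\theta n)\exp(C\theta^2n)}{\sqrt N}.
\end{equation}

\paragraph{Step 4: the clipped transfer.}
Let $\chi$ equal $1$ on $[0,3A]$, equal $0$ on $[6A,\infty)$, and be linear in
between. Define $\Gamma_j=K^{\otimes m}\chi(Z_j)$. This map fixes constant functions
and commutes with the fixed operations of the algorithm. Since
$\Gamma_j^\dagger\Gamma_j=Z_j\chi(Z_j)^2$, its norm is at most $\sqrt{6A}$.

On the sector $(i,\lambda)$, take $f(u)=\chi(\lambda u)$. The copies of $K$ on the
other rows commute with $O$, multiply norms by $\sqrt\lambda$, and keep distinct
sectors orthogonal. Sectors with $\lambda\ge12A$ are annihilated. For the others, on
row $i$,
\[
 OKf(\Omega)-Kf(\Omega)O=(OK-KO)f(\Omega)+K[O,f(\Omega)].
\]
The definition of $K$ shows that $(OK-KO)u$ has norm at most
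$\theta(\|\Pi u\|+\|\Pi Ou\|)$. Also $\Pi$ commutes with $f(\Omega)$, and $|f|\le1$.
So the displayed operator maps $v$ to a vector of norm at most
\[
 \theta\bigl(\|\Pi v\|+\|\Pi Ov\|\bigr)+(\theta+\|K\|)\,\bigl\|[O,E_f]v\bigr\|.
\]
If $\lambda\le2A$, then $f$ is constant and $E_f=0$. If $2A<\lambda<12A$, then
$\ell_f\le4$, so $\|[O,E_f]\|\le24\theta$, and the sector lies in the spectral
subspace $\{Z_j\ge A\}$. Summing over sectors,
\begin{equation}\label{eq:step}
 \|(O\Gamma_j-\Gamma_jO)\varphi\|_j\le C\sqrt A\,\theta
 \bigl(q_j(\varphi)+q_j(O\varphi)+\|\ind\{Z_j\ge A\}\varphi\|\bigr).
\end{equation}

\paragraph{Step 5: conclusion.}
Let $M_j$ project onto the outputs that contain $j$, so that
$\sum_jM_j\le4\,\mathrm{Id}$. Let $O_t$ be the query applied to $\varphi_t$. Since
$\Gamma_j\varphi_0=\varphi_0$, telescoping gives
\[
 \|M_j\varphi_n\|_j\le\sqrt{6A}\,\|M_j\varphi_n\|
 +\sum_{t<n}\|(O_t\Gamma_j-\Gamma_jO_t)\varphi_t\|_j .
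\]
Take the root mean square over $j$, and use \eqref{eq:bessel}, \eqref{eq:tail} and
\eqref{eq:step}. The square root of the success probability is at most
$C\sqrt{A/N}\,(1+\theta n)^2\exp(C\theta^2n)$, which is the first claim.

If $n\le c\,\theta^{-2}\log N$, the success probability is at most
$CN^{-1/2}(1+\theta^{-1}\log N)^4$. Because $\theta\le1/8$, this is below $1/2$ once
$N\ge\theta^{-C}$ for a large enough $C$. \qed

\subsection{Proof of Proposition~\ref{prop:ties}}

Let $\Sigma=\F_2^d\times\F_2$. Symbol $(u,y)$ in row $i$ stands for the instance
$(i,u)$ with label $y$. The hypotheses are $h_j(i,u)=j\cdot u$ for $j\in\F_2^d$, a
class of VC dimension $d$. Under the uniform distribution $\mu$, the events
$S_j=\{y=j\cdot u\}$ are pairwise independent and have probability $1/2$. Take
$\Delta=4\gamma$ in Theorem~\ref{thm:planted}, so that $\theta=8\gamma$ and
$N=2^d\ge\theta^{-C}$.

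Suppose a row algorithm $\gamma$-learns with $n\le c\,\theta^{-2}\log N$ queries. We
derive a contradiction for all sufficiently large $m$. Let $w\sim\mu_j^m$, let $f$ be
the output, and put $\hat f(j)=\E_{i,u}(-1)^{f(i,u)+j\cdot u}$. Define
\[
 \xi_i=(-1)^{f(i,u_i)+y_i}-\E_{(u,y)\sim\mu_j}(-1)^{f(i,u)+y}.
\]
The correlation of $f$ with the labels of the table is
$\theta\hat f(j)+\frac1m\sum_i\xi_i$.

We bound the second term by a stability argument \cite{BE02}. Fix $i\ne i'$, and
replace $f$ by the output on a table whose row $i$ is resampled. This changes
$\E\xi_i\xi_{i'}$ by at most $8\delta_i$. After the replacement the expectation is
zero, because the output and $w_{i'}$ are independent of $w_i$. By
Lemma~\ref{lem:stable},
\[
 \E\Bigl(\frac1m\sum_i\xi_i\Bigr)^2\le\frac4m+16\sqrt{\frac nm}.
\]

For large $m$, with probability at least $0.95$, we therefore have
$|\frac1m\sum_i\xi_i|\le\gamma$, and $h_j$ has correlation at least $\theta-\gamma$
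with the table. If the learner also succeeds, then $f$ has correlation at least
$\theta-3\gamma$. This gives $\theta\hat f(j)\ge\theta-4\gamma$, that is,
$\hat f(j)\ge1/2$. By Parseval's identity at most four indices satisfy this
inequality. Listing them finds $j$ with probability at least $0.55$, contradicting
Theorem~\ref{thm:planted}. \qed

\subsection{Proof of Proposition~\ref{prop:shares}}

Put $s=4\gamma$, $r=\lceil\log_2(32/s)\rceil$ and $k=\lfloor(D-3)/2\rfloor$. The
number of rows $m$ will be large in terms of $k$ and $s$.

\paragraph{The class.}
Let $V$ be the pseudo-cube of Lemma~\ref{lem:pseudo} on $m$ coordinates. Let $B=V^r$,
where the $i$th entry of $(v^1,\dots,v^r)$ is the tuple $(v^1_i,\dots,v^r_i)$. Every
fiber of $B$ has at least $2^r$ elements. The Natarajan dimension of $B$ is at most
$r$. Indeed, among $r+1$ pairs of witness labels, two would differ in the same
component, and that copy of $V$ would shatter two coordinates.

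Choose a finite field $\F$ large enough to identify $\{1,\dots,m\}$ with a set of
nonzero elements and $B$ with a subset of $\F$. Instances are pairs $(i,u)$ with
$u\in\F$, and symbol $(u,y)$ in row $i$ stands for the instance $(i,u)$ with label
$y$. For each polynomial $\pi$ over $\F$ of degree at most $2k+2$ with
$b=\pi(0)\in B$, define
\[
 h_\pi(i,u)=\begin{cases}b_i,&u=\pi(i),\\ \star_\pi,&u\ne\pi(i).\end{cases}
\]
The label $\star_\pi$ is used by no other hypothesis.

\paragraph{Its dimensions.}
Distinct hypotheses agree only at points lying on the graphs of both polynomials, and
there are at most $2k+2$ such points. Neighbors in a pseudo-cube agree on all
coordinates but one. So the DS dimension is at most $2k+3\le D$.

In a Natarajan-shattered set of size at least two, every witness label is used by at
least two hypotheses, so none has the form $\star_\pi$. The points then lie on the
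graph of a single polynomial, and thus belong to distinct rows. Those rows are
shattered by $B$. So the Natarajan dimension is at most
$r=\lceil\log_2(8/\gamma)\rceil$.

\paragraph{Two distributions on tables.}
In both, $b$ is uniform in $B$ and row $i$ is $(u_i,b_i)$. In the \emph{null}
distribution, $u$ is uniform in $\F^m$. In the \emph{planted} distribution, each row
joins a hidden set $S$ independently with probability $s$. We draw $\pi$ uniformly
subject to $\pi(0)=b$, set $u_i=\pi(i)$ for $i\in S$, and draw the other $u_i$
uniformly. Given $b$ and $S$, any $2k+2$ coordinates of $u$ in $S$, together with all
coordinates outside $S$, are independent and uniform.

Suppose a row algorithm $\gamma$-learns with $n-1$ queries, where $n\le k/(11s)$.
Append one query to a uniformly random row $i$, and accept if the output $f$ satisfies
$f(i,u_i)=b_i$. The acceptance probability is the expected accuracy under $P_w$. Call
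it $a_1$ in the planted case and $a_0$ in the null case.

In the planted case, $h_\pi$ has accuracy at least $|S|/m$. For large $m$ this is at
least $3\gamma$ with probability at least $0.9$. So $f$ has accuracy at least
$2\gamma$ with probability at least $1/2$, and
\begin{equation}\label{eq:a1}
 a_1\ge s/4 .
\end{equation}

In the null case, resample $b$ uniformly within its fiber at $i$, keeping $u$ fixed.
Given $u$ and that fiber, the output on the resampled table is independent of $b_i$.
Lemma~\ref{lem:stable} therefore gives, for large $m$,
\begin{equation}\label{eq:a0}
 a_0\le2^{-r}+2\sqrt{n/m}\le s/16 .
\end{equation}

\paragraph{The two distributions cannot be told apart.}
Fix $b$, and view the state $\varphi_t$ as a function of $u$. Its Fourier expansion
involves only characters that depend on at most $t$ coordinates. For a fixed $S$, call
the number of those coordinates lying in $S$ the \emph{$S$-degree} of the character.
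Let $\Pi_S$ be the projection onto $S$-degree at most $k$. Write $\|\cdot\|$ and
$\|\cdot\|_S$ for the $L^2$ norms under the null law and under the planted law given
$S$.

The two norms coincide on functions of $S$-degree at most $k+1$, because every term of
the squared norm depends on at most $2k+2$ coordinates in $S$. A query raises the
$S$-degree by at most one. Hence
\[
 \|(O\Pi_S-\Pi_SO)\varphi_t\|_S=\|(O\Pi_S-\Pi_SO)\varphi_t\|
 \le\|(1-\Pi_S)\varphi_t\|+\|(1-\Pi_S)O\varphi_t\| .
\]
The functions $\varphi_t$ and $O\varphi_t$ do not depend on $S$. By Parseval's
identity, each term on the right has mean square over $S$ at most
\[
 \Pr\bigl(\mathrm{Bin}(n,s)>k\bigr)\le\Bigl(\frac{ens}{k+1}\Bigr)^{k+1}\le4^{-k}.
\]

The projection $\Pi_S$ fixes $\varphi_0$. It commutes with the fixed unitaries and with
the accepting projector $M$. Telescoping gives
\[
 \|M\varphi_n\|_S\le\|\Pi_SM\varphi_n\|_S
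 +\sum_{t<n}\|(O_t\Pi_S-\Pi_SO_t)\varphi_t\|_S ,
\]
and the first term equals $\|\Pi_SM\varphi_n\|\le\|M\varphi_n\|$. Taking the root mean
square over $b$ and $S$,
\[
 \sqrt{a_1}\le\sqrt{a_0}+2n\,2^{-k}.
\]
Since $n\le k/(11s)$ and $k\ge C\log(1/s)$, the last term is less than $\sqrt s/4$.
This contradicts \eqref{eq:a1} and \eqref{eq:a0}. So more than
$k/(11s)-1\ge c\,D/\gamma$ queries are needed. \qed

\section{Proof for proper learners}\label{app:proper}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Choose a prime $q\in[2/\tau,4/\tau]$, and let $\Sigma=\F_q^{d+1}$ carry the uniform
distribution. For $j\in\F_q^d$ put $S_j=\{u:(j,1)\cdot u=0\}$. Any two of the vectors
$(j,1)$ are linearly independent, so these $N=q^d$ events are pairwise independent with
probability $\beta=1/q$.

Symbol $u$ in row $i$ stands for the instance $(i,u)$ with label $0$. The hypotheses
are $h_j(i,u)=\ind\{u\in S_j\}$. Each instance imposes one affine equation on $j$. If
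$t$ instances are shattered, imposing their equations one at a time produces a strictly
decreasing chain of $t+1$ nonempty affine subspaces of $\F_q^d$. So the VC dimension is
at most $d$.

Take $\Delta=-4\eps$ in Theorem~\ref{thm:planted}. Then
$|\Delta|/\beta\le16\eps/\tau\le1/8$ and $16\eps^2q\le\theta^2\le32\eps^2q$. In
particular $1/\theta\le q\tau/\eps$, so $d\ge C\log(\tau/\eps)$ ensures
$N\ge\theta^{-C}$ after adjusting the constant.

Under $\mu_j$, the event $S_j$ has probability $\beta-4\eps$. By pairwise independence,
every other event still has probability $\beta$. For large $m$, with probability at
least $0.95$ over $w\sim\mu_j^m$, the risks of all hypotheses under $P_w$ are within
$\eps$ of these values. In that case $\Ls\le\tau$, and $h_j$ is the only hypothesis with
excess risk at most $\eps$.

By Lemma~\ref{lem:dilute} with $\nu=1$, a proper $T$-query learner thus gives a row
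algorithm that finds $j$ with probability above $1/2$ using $O(T)$ queries.
Theorem~\ref{thm:planted} yields
\[
 T\ \ge\ c\,\frac{\log N}{\theta^2}\ \ge\ c\,\frac{\tau d\log(2/\tau)}{\eps^2}.
 \qedhere
\]
\end{proof}

\end{document}
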